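# The stability threshold of a relaxation of the routing and spectrum allocation problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertero, Kerivin, Marenco and Wagler relaxed the *routing and spectrum allocation problem* to a polytope $RP(D,s)$, given by a set $D$ of demands and a number $s$ of slots. The conditions on $s$ in their facet theorems all hold once $s$ exceeds the total volume $v(D)$. We ask how large $s$ must be for the combinatorial type of the whole polytope to stop changing. For every instance with a sufficiently large number $n$ of demands, this threshold is at least $n^{\Omega(n^2)}v(D)$. For large $n$, its maximum over the instances with volumes at most $V$ is $2^{\Theta(n^2\log n+n\log V)}$. Facets whose slot coefficients have a single sign are stable for $s>v(D)$, whereas facets involving the difference of two slot variables already force the first lower bound. We also show that the threshold of fixed-length chromatic scheduling polytopes is not bounded by any constant multiple of the total demand.

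*Keywords:* routing and spectrum allocation; integer programming; facets; combinatorial equivalence

---

An instance of the *routing and spectrum allocation (RSA) problem* has (i) an optical network, (ii) a set $D$ of $n$ demands, each with two terminals and a positive integer volume $v(i)$, and (iii) a spectrum of $s$ slots. Each demand $i$ must receive a path between its terminals and a *channel* of $v(i)$ consecutive slots, and demands whose paths share a link must receive disjoint channels. We write $v(A)=\sum_{i\in A}v(i)$ and assume $n\ge3$ throughout.

Bertero, Kerivin, Marenco and Wagler [1] relaxed the DR-AOV formulation of RSA [2] by dropping its routing variables. What remains is an integer variable $\ell_i$ locating the channel $[\ell_i,\ell_i+v(i)]$, and a binary variable $x_{ij}$ that forces $i$ to precede $j$ when it equals 1:

$$\ell_i+v(i)\le \ell_j+s(1-x_{ij})\qquad \forall i,j\in D,\ i\ne j,\tag{1}$$

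$$x_{ij}+x_{ji}\le 1\qquad \forall i,j\in D,\ i\ne j,\tag{2}$$

$$0\le \ell_i\le s-v(i)\qquad \forall i\in D.\tag{3}$$

The convex hull of the integer solutions is $RP(D,s)$, abbreviated to $P_s$. (In [1], the coefficient of $1-x_{ij}$ appears as $s-v(i)$. We take this to be a misprint, since the dimension formula of [1] would then fail for two demands and $s=v(1)+v(2)$.)

The telescopic and cycle facets found in [1] require nothing of $s$ beyond $s>v(D)$. At that point every ordering of the demands fits in the spectrum, and one might expect further slots only to stretch the polytope. We therefore ask when its face lattice stops changing. Let the *stability threshold* $\sigma(D)$ be the least integer $\sigma>v(D)$ such that the polytopes $P_s$, for all integers $s\ge\sigma$, are combinatorially equivalent. We prove that, for an absolute constant $\varepsilon>0$ and every instance with $n$ sufficiently large,

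$$n^{\varepsilon n^2}\,v(D)\ \le\ \sigma(D)\ \le\ (n^2+1)!\,(v(D)+1)^n$$

(Theorems 3 and 5). In particular, the threshold for $n$ unit demands is $n^{\Theta(n^2)}$. In the worst case, the dependence of the upper bound on the volumes is also right, up to a constant factor in the exponent (Theorem 6).

The closest earlier work is that of Marenco and Wagler [3] on the combinatorial stability of chromatic scheduling polytopes. The notion of threshold, and the idea of comparing two spectra by shifting channels, come from there. As we recall it, their bound on the threshold is linear in the total demand. We have not been able to check the printed statement, and we use no result of [3]; Theorem 7 shows that no bound of that kind holds for all graphs.

Our embedding of quadratic functions adapts Maksimenko's embedding of Boolean quadric polytopes in linear ordering polytopes [4]. The use of Hadamard matrices to force large numbers goes back to Håstad [5] and Alon and Vu [6]. See also [7] for polynomials of higher degree, and [8, Section 6.7] for Hadamard blocks used as radices. The analogue of Theorem 2 for automorphisms of the linear ordering polytope is due to Fiorini [9].

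From now on $s>v(D)$. We identify a binary vector $\mathbf x$ with its set $X$ of arcs. The *fiber* $P_s(X)$ consists of the points $(\ell,\mathbf x)$, with $\ell$ real, that satisfy the bounds (3) and $\ell_i+v(i)\le\ell_j$ for all $ij\in X$. It has dimension $n$ if $X$ is acyclic, and is empty otherwise. Fibers are integral by total unimodularity. Hence $P_s$ is the convex hull of the fibers, each fiber is a face, and the vertices of $P_s$ are those of the fibers. Also $\dim P_s=n^2$. We use this description to define $P_s$ for real $s>v(D)$ as well.

The *pattern* of a vertex consists of $X$ and the list of bounds and arcs of $X$ that are tight at the vertex.

**Theorem 1.** *The set of patterns is the same for all $s>v(D)$. The vertex with a given pattern is $(\mathbf g+s\mathbf z,\mathbf x)$, where $\mathbf z\in\{0,1\}^D$ and $\mathbf g\in\mathbb Z^D$ do not depend on $s$, and $|g_i|\le v(D)$ for all $i$.*

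*Proof.* Consider the connected components of the graph of tight arcs at a vertex. Each component $C$ has a tight bound, since otherwise it could be moved in both directions. Its channels cover an interval of length at most $v(C)<s$, so they touch exactly one end of $[0,s]$.

Let $L$ and $R$ be the unions of the components touching $0$ and $s$, respectively. Their channels lie in $[0,v(L)]$ and $[s-v(R),s]$. These intervals are disjoint for every $s>v(D)$. Moving $R$ together with the right end therefore preserves feasibility and the set of tight constraints. Let $\mathbf z$ be the incidence vector of $R$. Each $g_i=\ell_i-sz_i$ is then a signed sum of volumes, of absolute value at most $v(D)$. ∎

We call the pattern-preserving bijection between the vertices of $P_s$ and $P_{s'}$ the *shift*. Whether a vertex minimizes a given function $\mathbf c^T\ell$ over its fiber depends only on its tight constraints, so the shift preserves this property.

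The polytope is invariant under permutations of demands of equal volume, and under the *reflection* $\ell_i\mapsto s-v(i)-\ell_i$, $x_{ij}\mapsto x_{ji}$ of [1, Theorem 2]. The next result shows that there are no other symmetries. It will let us rule out combinatorial equivalence by examining a single face.

**Theorem 2.** *Let $s,s'>v(D)$. Every combinatorial isomorphism $\varphi$ from $P_s$ to $P_{s'}$ is the shift, followed by a volume-preserving permutation of the demands and possibly by the reflection. Hence $P_s$ and $P_{s'}$ are combinatorially equivalent if and only if the shift is an isomorphism.*

*Proof.* We first show that $\varphi$ respects the fibers. Call two facets *partners* if together they contain every vertex.

The face $\{x_{ij}=1\}$ has codimension 2, since it contains the fibers of $\{ij\}$ and of $\{ij,e\}$ for all $e\neq ji$. The two facets containing it are therefore $\{x_{ji}=0\}$ and $\{x_{ij}+x_{ji}=1\}$. Thus

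$$\{x_{ij}=0\},\qquad\{x_{ji}=0\},\qquad\{x_{ij}+x_{ji}=1\}$$

is a triple of mutual partners, and $\{x_{ij}=0\}$ has no other partner.

Let $Q$ be the box $P_s(\emptyset)$. A facet containing $Q$ is defined by an inequality $\mathbf w^T\mathbf x\ge0$ with $\mathbf w\ge0$, so it has the form $\{x_{ij}=0\}$. Suppose that neither of two partners contains $Q$. Then they meet $Q$ in opposite facets of $Q$, so they are defined by inequalities

$$\ell_i\ge\mathbf w^T\mathbf x\qquad\text{and}\qquad \ell_i\le s-v(i)-\mathbf w'^T\mathbf x.$$

A vertex minimizing $\ell_i$ over its fiber is not on the second facet, so it is on the first. Hence this minimum is a linear function of $\mathbf x$. But its values at $\{ji\}$, $\{ki\}$ and $\{ji,ki\}$ are $v(j)$, $v(k)$ and $\max\{v(j),v(k)\}$, a contradiction. So the triples account for all partners, and $\varphi$ permutes the triples.

Each vertex misses exactly one facet of each triple, and the list of missed facets identifies its fiber. Replacing the entry of such a list by $\{x_{ij}+x_{ji}=1\}$ always gives a list that occurs, because arcs can be deleted. Replacing it by $\{x_{ij}=0\}$ does not, because $ij$ cannot be added to $\{jk,ki\}$. Hence $\varphi$ permutes the facets $\{x_e=0\}$, according to some permutation $\pi$ of the arcs. It maps the fiber of $X$ onto the fiber of $\pi(X)$.

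Next we determine $\pi$. The convex hull of two fibers differing in one arc is a face. A vertex of one is adjacent to a vertex of the other exactly when some function $\mathbf c^T\ell$ has them as its unique minimizers over the two fibers.

Label the vertices of $Q$ by the vectors $\mathbf z$ of Theorem 1. If $(z_i,z_j)=(1,0)$, the vertex has two neighbors in $P_s(\{ij\})$, one for each sign of $c_i+c_j$. Otherwise it has one neighbor there, with the same $\mathbf z$, and every vertex of $P_s(\{ij\})$ arises in this way.

As an isomorphism of cubes, $\varphi$ permutes the coordinates of $\mathbf z$ and complements some of them. By the count of neighbors, it maps $\{z_i=1,z_j=0\}$ onto $\{z_{i'}=1,z_{j'}=0\}$, where $i'j'=\pi(ij)$. So it complements either all coordinates or none. After reflecting if necessary and renaming the demands of $P_{s'}$, we may assume that $\pi$ is the identity and that $\varphi$ preserves the patterns of all vertices with $|X|\le1$. The volumes $v'$ in $P_{s'}$ are now a rearrangement of $v$.

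The face $\{\ell_i=0\}$ lies in the space $\{\ell_i=0,\ x_{ki}=0\ \forall k\}$, and its vertices with $|X|\le1$ affinely span that space. It is therefore the smallest face containing those vertices, and $\varphi$ preserves it. The same argument applies to upper bounds, so $\varphi$ preserves the tight bounds of every vertex.

Now $v(i)<v(j)$ holds exactly when the fiber of $\{ik,jk\}$ has a vertex with $\ell_j=0$ and with no tight bound at $i$ or $k$. Indeed, both arcs must be tight at such a vertex, so $\ell_i=v(j)-v(i)$. Thus $v$ and $v'$ order the demands in the same way, and $v'=v$.

Finally, we show that $\varphi$ is the shift by induction on $|X|$. If an arc $e\in X$ is slack at a vertex $(\ell,X)$, then $(\ell,X\setminus\{e\})$ is a vertex whose only neighbor in $P_s(X)$ is $(\ell,X)$. The same holds for their shifts. By induction, $\varphi$ agrees with the shift at $(\ell,X)$. Consequently, $\varphi$ maps the remaining vertices of the fiber, at which all arcs are tight, to vertices of the same kind. Since it preserves their tight bounds, it preserves their patterns. ∎

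**Theorem 3.**

1. *If $\mathbf c\ge0$ and $\mathbf c^T\ell+\mathbf w^T\mathbf x\ge\beta$ defines a facet of $P_s$ for one $s>v(D)$, then it does so for every $s>v(D)$, and these facets correspond under the shift.*
2. *For every $D$, we have $\sigma(D)\le (n^2+1)!\,(v(D)+1)^n$.*

*Proof.* For $\mathbf c\geq0$, the minimum of $\mathbf c^T\ell$ over a fiber is attained by placing every channel as early as possible. This point does not depend on $s$. No upper bound is tight there, so near this point the fiber does not depend on $s$ either. Hence both the validity of the inequality and the affine hull of its face are independent of $s$. The shift preserves minimizers, and the first claim follows.

For the second claim we use the standard determinant estimate (see [10]). Let $U$ be the stated bound. For any $n^2+1$ patterns, the determinant with rows $(1,\mathbf g+s\mathbf z,\mathbf x)$ is an integer polynomial in $s$. The absolute values of its coefficients sum to at most $U$. Unless it vanishes identically, it has the sign of its leading coefficient for all $s\ge U$. The signs of these determinants determine the vertex sets of the facets. ∎

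Together with the reflection, the first claim covers the left and right telescopic facets of [1], their reinforced versions, and the cycle facets. It does not cover inequalities that, like the middle telescopic ones, contain a difference $\ell_j-\ell_i$. We now build inequalities of this kind that test whether $s$ satisfies a prescribed equation.

A *ratio system* $\Sigma$ consists of sets $\mathcal A\subseteq\{0,\pm1\}^m$ and $\mathcal B\subseteq\{0,\pm1\}^{m'}$ of nonzero vectors, a set $\Omega\subseteq\mathcal A\times\mathcal B$, and $2t\geq2$ distinct *marked pairs* $(a_r,b_r),(a_r,b'_r)$, $r=1,\dots,t$, in $(\mathcal A\times\mathcal B)\setminus\Omega$. Its *size* is $N=m+m'+|\mathcal A|+|\mathcal B|+t$. It *admits* $\theta\in\mathbb R^t$ if some real $m\times m'$ matrix $W$ satisfies

$$a^TWb=0\quad\forall (a,b)\in\Omega,\qquad\quad a_r^TWb_r>0,\quad a_r^TWb'_r=\theta_r\,a_r^TWb_r\quad\forall r.\tag{4}$$

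We first remove the signs. Replace each $a\in\mathcal A$ by $(a^+,a^-)$, formed from its positive and negative parts, and do the same in $\mathcal B$. Add to each set all vectors $(e,e)$ with $e$ a standard basis vector, and put into $\Omega$ every pair involving an added vector.

A solution $W$ of the old system gives the solution $\left(\begin{smallmatrix}W&-W\\-W&W\end{smallmatrix}\right)$ of the new one. Conversely, $(a^+,a^-)-(a,0)$ is a sum of added vectors, and likewise for $b$, so the upper left block of a new solution solves the old system. We may thus work with 0/1 vectors, and every coordinate equals 1 in some vector.

A *state* is a tuple $(a,b,\xi,\xi')$ with $a\in\mathcal A\cup\{0\}$, $b\in\mathcal B\cup\{0\}$ and $\xi,\xi'\in\{0,1\}$, such that $a=0$, or $b=0$, or $(a,b)$ is marked or belongs to $\Omega$. We encode it by a binary vector $y$ with three groups of coordinates:

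- the indicator vectors $u\in\{0,1\}^{\mathcal A}$ of $a$ and $u'\in\{0,1\}^{\mathcal B}$ of $b$ (zero if $a=0$ or $b=0$, respectively), the bits $\xi,\xi'$, and the vectors $\eta=\xi a$ and $\eta'=\xi'b$;
- for $r=1,\dots,t$ in this order, the five consecutive coordinates
$$1-\xi,\qquad 1-\xi',\qquad 1-u_{a_r},\qquad 1-u'_{b_r}-u'_{b'_r},\qquad 1-u'_{b'_r},$$
whose index set we call $S_r$, with $T_r\subset S_r$ indexing the first four;
- the complement of every coordinate above.

Let $Y\subseteq\{0,1\}^M$ be the set of encodings. In terms of the original system,

$$M=2(|\mathcal A|+|\mathcal B|+3m+3m'+5t+2)\le10N.$$

Write $y(S)=\sum_{k\in S}y_k$. Given $\theta$, define for every $y\in\{0,1\}^M$

$$\psi_r(y)=\begin{cases}0&\text{if } y(T_r)>0,\\ 1&\text{if } y(T_r)=0<y(S_r),\\ \theta_r&\text{if } y(S_r)=0.\end{cases}$$

By a *quadratic* we mean a polynomial of degree at most two.

**Lemma 1.** *The system $\Sigma$ admits $\theta$ if and only if, for some $\gamma_1,\dots,\gamma_t>0$, the function $\sum_r\gamma_r\psi_r$ agrees on $Y$ with a quadratic. In that case the quadratic can be chosen as $f=f_0+\sum_{k\le l}f_{kl}y_ky_l$, with $f_{kl}\ge0$ for $k<l$ and $f\ge\sum_r\gamma_r\psi_r$ on all of $\{0,1\}^M$.*

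*Proof.* At a state, $\psi_r$ equals $\xi\xi'$ if $(a,b)=(a_r,b_r)$, equals $\theta_r\xi\xi'$ if $(a,b)=(a_r,b'_r)$, and vanishes otherwise. If $W$ satisfies (4) and $\gamma_r=a_r^TWb_r$, then $\sum_r\gamma_r\psi_r=\eta^TW\eta'$ on $Y$.

Conversely, let a quadratic $f$ agree with $\sum_r\gamma_r\psi_r$ on $Y$. We may assume that it uses only the first group of coordinates, since the others are affine functions of these. Viewing $f$ as a function of the state, put

$$\Delta(a,b)=f(a,b,1,1)-f(a,b,1,0)-f(a,b,0,1)+f(a,b,0,0).$$

Only products of a coordinate of $(\xi,\eta)$ with a coordinate of $(\xi',\eta')$ contribute. Hence

$$\Delta(a,b)=\alpha_0+\alpha^Ta+\alpha'^Tb+a^TWb$$

for fixed $\alpha_0,\alpha,\alpha',W$. Since $\Delta(0,0)=\Delta(a,0)=\Delta(0,b)=0$, we get $\Delta(a,b)=a^TWb$. Moreover, $\Delta$ vanishes on $\Omega$ and takes the values $\gamma_r$ and $\theta_r\gamma_r$ at the marked pairs. So $W$ satisfies (4).

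For the last claim, call a subset of $\{0,1\}^M$ *definable* if it is the zero set of a quadratic that is nonnegative on $\{0,1\}^M$. If $Z$ is definable and a quadratic is nonnegative on $Z$, then its zeros in $Z$ form a definable set: add a large multiple of the quadratic defining $Z$.

We obtain $Y$ by successive steps of this kind. Products of two coordinates force $u$ and $u'$ to have at most one 1 each, and exclude the pairs $(a,b)$ that do not occur in states. Each entry $\alpha$ of $a$ is then a 0/1-valued linear function of $u$. If $\eta_l$ is the corresponding entry of $\eta$, Rosenberg's polynomial [11]

$$\xi\alpha-2\xi\eta_l-2\alpha\eta_l+3\eta_l$$

is nonnegative and vanishes exactly when $\eta_l=\xi\alpha$. We treat $\eta'$ in the same way. Squares of affine functions enforce the remaining coordinates.

Thus $Y$ is definable. Adding to $f$ a large multiple of a quadratic defining $Y$ gives $f\ge\sum_r\gamma_r\psi_r$ everywhere. Adding a large multiple of $(\sum_ky_k-M/2)^2$, which vanishes on $Y$, makes the coefficients $f_{kl}$ with $k<l$ nonnegative. Linear terms are absorbed by $y_k=y_k^2$. ∎

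Now let $D$ be any set of at least $23N$ demands. Choose distinct demands $p_k,q_k$ for $k=1,\dots,M$, and $i_r,h_r,j_r$ for $r=1,\dots,t$. The *fixed arcs* are $p_k\to q_l$ for $k<l$ and, for each $r$,

$$i_r\to h_r,\qquad h_r\to q_k\ \ (k\in T_r),\qquad i_r\to q_{\max S_r},\qquad p_k\to j_r\ \ (k\in S_r).$$

Let $G$ be the graph on $D$ formed by the edges underlying these arcs and all edges $p_kq_l$. The fibers of the orientations of $G$ that contain the fixed arcs span a face $\Pi_s$ of $P_s$.

For $y\in Y$, let $X(y)$ be the orientation that contains the fixed arcs and satisfies $x_{q_kp_l}=y_ky_l$ for all $k\le l$. Each coordinate of its incidence vector $\mathbf x(y)$ is a quadratic in $y$. Put

$$\lambda_r(y)=v(i_r)+v(h_r)+\sum_{k\in S_r}\big(v(p_k)+v(q_k)\big)y_k,$$

$$\delta_r=\max_{k\in S_r}v(p_k)+\max\Big\{\max_{k\in T_r}v(q_k),\ v(q_{\max S_r})-v(h_r)\Big\},\qquad \theta_r(s)=\frac{s-\delta_r}{v(h_r)}.\tag{5}$$

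Each $\delta_r$ is an integer with $0<\delta_r\le v(D)$, and $\delta_r=2$ when all $p_k,q_k$ have volume 1. From here on, $\psi_r$ is taken with $\theta=\theta(s)$.

Consider a point in a fiber of $\Pi_s$, and set $y_k=x_{q_kp_k}$. We claim that

$$x_{q_kp_l}\ge y_ky_l\qquad\forall k<l,\tag{6}$$

$$\ell_{j_r}-\ell_{i_r}\ge\lambda_r(y)-v(h_r)\psi_r(y)\qquad\forall r.\tag{7}$$

If $y_k=y_l=1$, the path $q_k\to p_k\to q_l\to p_l$ forces the orientation $q_k\to p_l$. This gives (6).

If $y(S_r)>0$, there is a path from $i_r$ to $j_r$ through all arcs $q_k\to p_k$ with $k\in S_r$ and $y_k=1$. It passes through $h_r$ exactly when $y(T_r)>0$. Summing the constraints along it gives (7). If $y(S_r)=0$, the fixed arcs bound $\ell_{j_r}$ below by the first summand of $\delta_r$. They bound $\ell_{i_r}$ above by $s-v(i_r)-v(h_r)$ minus the second summand. This gives (7) again.

For $y\in Y$, let $\Phi_s(y)$ be the face of $P_s(X(y))$ on which (7) is tight for every $r$.

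**Lemma 2.** *For every $y\in Y$, the face $\Phi_s(y)$ contains a point at which any one of the coordinates $\ell_{j_r}$ can be increased without leaving the fiber. If $\mathbf c^T\ell$ is constant on each of the faces $\Phi_s(y)$, then $\mathbf c^T\ell=\sum_r\nu_r(\ell_{j_r}-\ell_{i_r})$ for some real numbers $\nu_r$.*

*Proof.* Whenever $y_k=0$, put $p_k$ at the left end of the spectrum and $q_k$ at the right end. Whenever $y(S_r)=0$, put $j_r$ as early, and $h_r,i_r$ as late, as the fixed arcs allow. Put the demands that were not chosen at 0.

The other demands form a *central block*. Place the pairs $q_k,p_k$ with $y_k=1$ back to back in increasing order of $k$, with $q_k$ before $p_k$. If $y(S_r)>0$, let $k$ and $l$ be the first and last indices in $S_r$ at which $y$ equals 1, and let

- $j_r$ start where $p_l$ ends,
- $h_r$ end where $q_k$ starts if $k\in T_r$, and start where $q_k$ starts otherwise, and
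- $i_r$ end where $h_r$ starts.

The channels of the block cover an interval no longer than their total volume. Since $s>v(D)$, the block fits strictly after all $p_k$ with $y_k=0$ and strictly before all $q_k$ with $y_k=0$. The resulting point respects $X(y)$ and makes every inequality (7) tight. No arc leaves $j_r$ and its upper bound is slack. This proves the first claim.

For the second claim, we exhibit small moves of these points that stay in $\Phi_s(y)$. A demand that was not chosen can be moved alone.

For each $k$ there is $y\in Y$ with $y_k=0$ and, in case $k\in S_r$, with $y(S_r)>0$. For $k\in T_r$ take the state $(a_r,b_r,1,1)$, and for $k=\max S_r$ take $(a_r,b'_r,0,0)$. For the other indices, note that no coordinate is constant on $Y$. With this $y$, all arcs at $p_k$ and at $q_k$ are slack, so each of the two can be moved alone. In the state $(a_r,b_r,1,1)$, the demand $h_r$ can be moved alone to the right. Thus $\mathbf c$ is supported on the demands $i_r$ and $j_r$.

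Finally, take the state $(0,0,0,0)$, in which all $i_r,h_r,j_r$ are central. For a given $r$, move slightly to the right all central $p_k,q_k$ with $k\ge\min S_r$, together with all $i_{r'},h_{r'},j_{r'}$ with $r'\ge r$. This shows that $\sum_{r'\ge r}(c_{i_{r'}}+c_{j_{r'}})=0$ for every $r$. Hence $c_{i_r}=-c_{j_r}$. ∎

Suppose that $\Sigma$ admits $\theta(s)$, and take $\gamma$ and $f$ from Lemma 1. With $y_k$ standing for $x_{q_kp_k}$, we call

$$\sum_{r=1}^t\frac{\gamma_r}{v(h_r)}\big(\ell_{j_r}-\ell_{i_r}-\lambda_r(y)\big)+f_0+\sum_{k\le l}f_{kl}\,x_{q_kp_l}\ \ge\ 0\tag{8}$$

a *ratio inequality* for $\Sigma$. A face $F$ of $P_s$ is a *witness* for $\Sigma$ if $F\cap P_s(X(y))=\Phi_s(y)$ for all $y\in Y$.

**Theorem 4.** *Let $\Sigma$ have size $N$, let $|D|\ge23N$ with demands chosen as above, and let $s,s'>v(D)$ be real.*

1. *$P_s$ has a witness if and only if $\Sigma$ admits $\theta(s)$. In that case (8) is valid for $\Pi_s$, and the face of $\Pi_s$ that it defines is a witness.*
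2. *If $t=1$ and a witness exists, then some facet defined by an inequality $\ell_{j_1}-\ell_{i_1}\ge\mathbf w^T\mathbf x+\beta$ is a witness.*
3. *If $\Sigma$ admits $\theta(s)$ but not $\theta(s')$, then the shift maps no witness in $P_s$ onto a face of $P_{s'}$, and the two polytopes are not combinatorially equivalent.*

*Proof.* Suppose that $\Sigma$ admits $\theta(s)$. By (6) and (7), on each fiber of $\Pi_s$ the left-hand side of (8) is at least $f(y)-\sum_r\gamma_r\psi_r(y)\ge0$. On $P_s(X(y))$ with $y\in Y$, it vanishes exactly when every inequality (7) is tight. Since a face of $\Pi_s$ is a face of $P_s$, we obtain a witness.

Now let $\mathbf c^T\ell+\mathbf w^T\mathbf x\ge\beta$ be any inequality that is valid for $P_s$ and tight on all $\Phi_s(y)$. By Lemma 2, $\mathbf c^T\ell=\sum_r\nu_r(\ell_{j_r}-\ell_{i_r})$ with all $\nu_r\ge0$, and the inequality defines a witness exactly when all $\nu_r>0$. Tightness gives

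$$\sum_r\nu_rv(h_r)\psi_r(y)=\sum_r\nu_r\lambda_r(y)+\mathbf w^T\mathbf x(y)-\beta\qquad\forall y\in Y.$$

The right-hand side is a quadratic. So if a witness exists, then $\Sigma$ admits $\theta(s)$ by Lemma 1.

Let $t=1$. A witness is the intersection of the facets containing it, and it contains none of the fibers $P_s(X(y))$ entirely. One of those facets therefore has $\nu_1>0$, which proves the second claim.

Finally, $\Phi_s(y)$ is the set of minimizers of $\sum_r(\ell_{j_r}-\ell_{i_r})$ over its fiber. The shift thus maps its vertices onto those of $\Phi_{s'}(y)$. If the shift maps the vertex set of a witness onto that of a face, this face is again a witness. The third claim now follows from the first and from Theorem 2. ∎

It remains to find small ratio systems that admit only very large ratios. A system of size $O(d)$ can have order $d^2$ unknowns. Hadamard matrices allow us to gain a factor $d$ at each of $d^2$ steps.

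**Theorem 5.** *There is an absolute constant $\varepsilon>0$ such that the following hold for every set $D$ of $n$ demands, with $n$ sufficiently large.*

1. *$\sigma(D)\ge n^{\varepsilon n^2}v(D)$. Moreover, for some integer $s\ge n^{\varepsilon n^2}v(D)$, the polytope $P_s$ has a facet $\ell_j-\ell_i\ge\mathbf w^T\mathbf x+\beta$ that is not shifted onto a face of $P_{s'}$ for any other $s'>v(D)$.*
2. *If some demand has volume 1, then no two of the polytopes $P_s$ with $s$ an integer and $v(D)<s\le2^{\varepsilon n^2}$ are combinatorially equivalent.*

*Proof.* Let $d\ge2$ be the largest power of two with $345d\le n$, so that $d>n/690$. For $\kappa\in\{2,d\}$ there is a matrix $H\in\{0,\pm1\}^{d\times d}$ with $H^TH=\kappa I$. For $\kappa=d$ take a Sylvester–Hadamard matrix, and for $\kappa=2$ take a direct sum of Hadamard matrices of order 2.

Let $K$ be a positive integer that can be written in base $\kappa$ with $d^2$ digits, each 0 or 1, allowing leading zeros. Arrange the digits row by row in a $d\times d$ array $(K_{\rho j})$, with the most significant digit first.

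Consider a matrix $W$ with $d$ rows and $3d+3$ columns. In each row, call the entries

$$\omega,\qquad \tau_0,\dots,\tau_d,\qquad \mu_0,\dots,\mu_d,\qquad \zeta_1,\dots,\zeta_d.$$

Require each of $\omega,\tau_0,\dots,\tau_d$ to have the same value in every row as in row 1, and require $\tau_0=0$ in row 1. In row $\rho$, require

$$\mu_0=\tau_{\rho-1},\qquad \mu_d=\tau_\rho,$$

$$\zeta_j=\sum_{l=1}^dH_{jl}\,\mu_{l-1},\qquad \mu_j=\sum_{l=1}^dH_{lj}\,\zeta_l+K_{\rho j}\,\omega\qquad(j=1,\dots,d).\tag{9}$$

Take $t=1$, with the marked pairs expressing $\omega>0$ and $\tau_d=\theta\omega$ in row 1.

These conditions form a ratio system. The set $\mathcal A$ consists of the $2d-1$ vectors $e_\rho$ and $e_\rho-e_1$ (the latter for $\rho>1$). The set $\mathcal B$ needs $d+2$ standard basis vectors, $2d$ vectors for the conditions on $\mu_0$ and $\mu_d$, and at most $3d$ vectors for (9), because a digit has only two possible values. Thus $N\le12d+5\le15d$, and $23N\le n$.

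Eliminating $\zeta$ from (9) leaves $\mu_j=\kappa\mu_{j-1}+K_{\rho j}\omega$. By Horner's rule, $\tau_d=K\omega$. Conversely, this recursion with $\omega=1$ produces a solution. So the system admits $\theta$ if and only if $\theta=K$. By (5), the third claim of Theorem 4 applies to

$$s=K\,v(h_1)+\delta_1$$

and every other $s'>v(D)$, provided that $s>v(D)$.

For the first claim, let $h_1$ have maximum volume, and take $\kappa=d$ and $K=d^{d^2-1}$. Then $s\ge Kv(D)/n\ge n^{\varepsilon n^2}v(D)$ for a suitable $\varepsilon$ and large $n$. The polytopes $P_s$ and $P_{s+1}$ are not equivalent, so $\sigma(D)>s$. The second claim of Theorem 4 supplies the facet.

For the second claim, take $v(h_1)=1$ and $\kappa=2$. Fix the demands $p_k,q_k$ with $k\in S_1$ independently of $K$, which fixes $\delta_1$. Every integer $s$ with $v(D)<s\le2^{d^2}$ then equals $K+\delta_1$ for some $1\le K<2^{d^2}$. ∎

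The lower bound of Theorem 5 is linear in the volumes. Using several differences $\ell_{j_r}-\ell_{i_r}$ at once makes the volumes multiply.

**Theorem 6.** *For all sufficiently large $n$ and every integer $V\ge2$, there is a set $D$ of $n$ demands with volumes in $\{1,V\}$ such that $\sigma(D)>V^{\lfloor n/276\rfloor}$. Consequently, for large $n$ and uniformly in $V\ge1$, the maximum of $\sigma(D)$ over all sets of $n$ demands with volumes at most $V$ is*

$$2^{\Theta(n^2\log n+n\log V)}.$$

*Proof.* Let $d=\lfloor n/276\rfloor$ and $t=2d-1$. Let $W$ be the single row $(\mu_1,\mu'_1,\dots,\mu_t,\mu'_t)$, with marked pairs expressing $\mu_r>0$ and $\mu'_r=\theta_r\mu_r$. Require

$$\mu'_r=\mu'_{r+1}\quad(r<t\text{ odd}),\qquad \mu_r=\mu_{r+1}\quad(r\text{ even}),\qquad \mu'_t=\mu_1.$$

This ratio system has size $N=6t+2\le12d$, so $23N\le n$. It admits a positive vector $\theta$ exactly when

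$$\prod_{r\text{ odd}}\theta_r=\prod_{r\text{ even}}\theta_r.$$

Give volume $V$ to the demands $h_r$ with $r$ odd, and volume 1 to all other demands. By (5), the condition becomes $(s-2)^d/V^d=(s-2)^{d-1}$, that is, $s=V^d+2$. For large $n$ this value exceeds $nV\ge v(D)$, and Theorem 4 gives $\sigma(D)>V^d+2$.

The larger of this bound and that of Theorem 5 is $2^{\Omega(n^2\log n+n\log V)}$. Theorem 3 gives the matching upper bound. ∎

Given a graph $G$ on $D$, let $C(G,v,s)$ be the face of $P_s$ on which $x_{ij}+x_{ji}=1$ for the edges $ij$ of $G$, and $x_{ij}=0$ for all other pairs. Up to redundant coordinates, this is the *fixed-length chromatic scheduling polytope* with guard distance zero [3].

**Theorem 7.** *For all sufficiently large $n$ there are a graph $G$ on $n$ demands, equal integer volumes $v$, and an integer $s\ge n^{\varepsilon n^2}v(D)$ such that $C(G,v,s)$ and $C(G,v,s+1)$ are not combinatorially equivalent.*

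*Proof.* Start with unit volumes. Let $G$ and $s_0$ be the graph and the number of slots used for the first claim of Theorem 5, and write $C_s=C(G,\mathbf 1,s)$. The witness defined by (8) is a face of $C_{s_0}$. By Theorem 4, the shift is not an isomorphism from $C_{s_0}$ to $C_s$ for any other real $s>n$.

Suppose that $C_s$ is nevertheless equivalent to $C_{s_0}$ for $s=s_0+1/V$ and every positive integer $V$. We use a semicontinuity argument in the spirit of [12]. All these polytopes have the same affine hull, within which we work, and their vertices converge to those of $C_{s_0}$ as $V\to\infty$. Pass to a subsequence along which the facets of $C_s$, as sets of patterns, do not change.

Let $I$ be a facet of $C_{s_0}$ and $\mathbf p$ a point in its relative interior. Then $\mathbf p$ is a limit of boundary points of the $C_s$. Along a further subsequence, these points lie in one facet $J$, and the supporting hyperplanes of $J$ converge. The limit hyperplane supports $C_{s_0}$ at $\mathbf p$, so $J\subseteq I$ as sets of patterns. Also, $\mathbf p$ is a convex combination of vertices of $C_{s_0}$ with patterns in $J$, so no other facet of $C_{s_0}$ contains $J$.

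The map $I\mapsto J$ is therefore injective. Equivalent polytopes have equally many facets and equally many vertex–facet incidences. Hence the map is bijective and $J=I$ for every $I$. The shift is then an isomorphism, a contradiction.

So $C_{s_0}$ and $C_{s_0+1/V}$ are not equivalent for some $V$. Multiplying $\ell$ by $V$ turns them into $C(G,V\mathbf 1,Vs_0)$ and $C(G,V\mathbf 1,Vs_0+1)$. ∎

Several questions remain open. Our constructions need hundreds of demands at the least, and we have not determined the constants in the exponents or the smallest $n$ for which $\sigma(D)>v(D)+1$ can occur. It would also be worth finding the threshold of the full DR-AOV polytope on restricted networks, such as paths and rings.
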